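# THE LIMITS OF WAVELET AND ORTHOGONAL SERIES ESTIMATORS IN DENSITY DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

A density $g$ is to be estimated in $L^2$ from $n$ observations with density $q*g$, where $q$ is known. We study estimators that shrink unbiased empirical coefficients in an orthonormal basis, and we judge a basis by its ideal (oracle) risk.

When $g$ and $q$ are supersmooth of the same order, the exact exponent of the risk is found for every real orthonormal wavelet. Every integrable wavelet misses the minimax rate by a power of $n$. In dimension two or more, so does every basis with a given unconditional constant in some $L^p$, $p\ne2$. For bases on the line that do not depend on $n$, we find the sharp trade-off between accuracy in the supersmooth problem and spatial adaptation under ordinary smooth errors. An adaptive estimator attains it up to logarithms.

Finally, let the errors be standard normal, and let $g$ be a normal mixture with known component variance $\tau$ and means in a bounded interval. The best ideal risk over all orthonormal bases is $n^{-\min(1,\,2\arcsin r/\arccos r)+o(1)}$, where $r=\tau/(1+\tau)$, whereas the minimax risk is $n^{-1+o(1)}$. Thus no basis attains the minimax exponent when $\tau<1$.

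*AMS subject classifications.* Primary 62G07; secondary 62G20, 42C40.

*Key words and phrases.* Deconvolution, ideal risk, supersmooth density, unconditional basis, normal mixture.

## 1. Introduction

Suppose that we observe

$$X_i=\theta_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where all the variables on the right are independent, the $\theta_i$ have an unknown density $g$, and the $\varepsilon_i$ have a known law $q$. Pensky and Vidakovic (1999), continuing the orthogonal series approach of Walter (1981), expanded $g$ in Meyer wavelets, estimated each coefficient without bias, and truncated or thresholded the result. Their estimators are rate optimal on Sobolev balls. They also discovered that the logarithmic rates of Fan (1991) for normal errors become polynomial when $g$ is as smooth as the error. This raised the prospect of a single basis that serves rough and smooth densities under every kind of error.

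For errors whose characteristic function decays polynomially, wavelets fulfil this promise [Donoho (1995), Fan and Koo (2002)]. For supersmooth errors, faster rates were later obtained with a sharp Fourier cutoff [Comte, Rozenholc and Taupin (2006), Lacour (2006), Butucea and Tsybakov (2008)]. Lounici and Nickl (2011) treated wavelets under uniform loss, and Sacko (2020) used Hermite functions.

The closest earlier work is that of Comte, Rozenholc and Taupin [(2006), Section 4.3], who traced the weaker upper bound for Meyer wavelets to the supports of their Fourier transforms. In a different deconvolution problem, Kalifa and Mallat (2003) improved on wavelets by using narrower frequency bands. These results concern particular bases. They leave open what the best wavelet, or the best orthonormal basis, can do.

We answer this question in terms of the ideal risk of Donoho and Johnstone (1994). Suppose first that $g$ and $q$ are supersmooth of the same order. The exponent attained by a wavelet is then determined by the ratio of its highest frequency to its lowest. A power of $n$ is lost unless the wavelet is of Shannon type.

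The loss does not depend on the dilation structure. It follows from unconditionality in $L^p$, the kind of property that explains the success of wavelets elsewhere [Donoho (1993)]. On the line, unconditionality prevents optimality over an interval of smoothness parameters. In higher dimensions it prevents optimality even when the smoothness is known. We also determine how much spatial adaptation a fixed basis must give up to reduce the loss by a prescribed amount.

For normal mixtures with bounded means under normal errors, the obstruction is orthogonality itself. We compute the best exponent over all orthonormal bases, including bases chosen with knowledge of $n$ and $g$. It equals the minimax exponent if and only if the error variance does not exceed the component variance.

Section 2 defines the estimators and the ideal risk. Section 3 treats wavelets and unconditional bases. Section 4 gives the trade-off and an adaptive estimator, and Section 5 deals with normal mixtures. Examples and discussion follow in Sections 6 and 7. All proofs are in the Appendix.

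## 2. Orthogonal series estimators and their ideal risk

We work on $\mathbf R^d$, with $d=1$ except in Theorem 2 and the lemmas leading to it. Write $\tilde f(\omega)=\int e^{-i\omega\cdot x}f(x)\,dx$, and call the support of $\tilde f$ the spectrum of $f$. The norm in $L^2$ is $\|\cdot\|$. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $\mathbf e=(e_\lambda)$ be a real orthonormal basis of $L^2$, and let $c_\lambda=\langle g,e_\lambda\rangle$. If $u_\lambda$ solves

$$\mathbf E\,u_\lambda(\theta+\varepsilon)=e_\lambda(\theta)\quad\text{for almost every fixed }\theta, \tag{2.1}$$

the corresponding empirical coefficient is $\hat c_\lambda=n^{-1}\sum_i u_\lambda(X_i)$. Let $\sigma_\lambda^2(g)$ be the infimum of $n^{-1}\operatorname{Var}_g u_\lambda(X)$ over the solutions of (2.1). It is infinite if no solution has a finite second moment. The *ideal risk* is

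$$R_n(\mathbf e,g)=\sum_\lambda\min\{c_\lambda^2,\sigma_\lambda^2(g)\},\qquad R_n(\mathbf e,\mathcal G)=\sup_{g\in\mathcal G}R_n(\mathbf e,g). \tag{2.2}$$

This is the risk of keeping exactly those coefficients that are worth keeping.

Suppose that $\hat g$ is obtained by multiplying the $\hat c_\lambda$ by nonrandom weights, by soft thresholding, or by keeping each block of coefficients when its Euclidean norm exceeds a threshold. The blocks and thresholds are arbitrary and nonrandom, and may depend on $g$. Lemma 1 shows that

$$\operatorname{MISE}(\hat g)=\mathbf E\|\hat g-g\|^2\ge R_n(\mathbf e,g)/16. \tag{2.3}$$

This covers projection estimators, hard thresholding, and the global thresholding of Pensky and Vidakovic (1999).

If $\tilde q$ has no zeros and $e_\lambda$ has bounded spectrum, we use the solution $\tilde u_\lambda(\omega)=\tilde e_\lambda(\omega)/\tilde q(-\omega)$. When the functions $e_\lambda$, $\lambda\in\Lambda$, have spectra in a bounded set $\Omega$, Bessel's inequality gives

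$$\sup_x\sum_{\lambda\in\Lambda}u_\lambda(x)^2\le\int_\Omega|\tilde q(\omega)|^{-2}d\omega. \tag{2.4}$$

We consider two kinds of error.

**(S)** For some $B,\beta>0$, we have $|\tilde q(\omega)|\ge c(1+|\omega|)^{-C}e^{-B|\omega|^\beta}$ for all $\omega$. Also, $|\partial^m\tilde q(\omega)|\le C|\omega|^Ce^{-B|\omega|^\beta}$ for $|\omega|\ge1$ and $0\le|m|\le d$.

**(O)** For some $\gamma\ge0$, we have $|\tilde q(\omega)|\ge c(1+|\omega|)^{-\gamma}$ for all $\omega$. Also, $|\tilde q(\omega)|+|\tilde q'(\omega)|\le C|\omega|^{-\gamma}$ for $|\omega|\ge1$.

Standard normal and Cauchy errors satisfy (S). Double-exponential errors and error-free observations satisfy (O).

Under (S), fix $\alpha\ge0$ and $A>0$. For $\rho>0$, let $\mathcal S_\rho$ be the class of densities with

$$\|g\|_{(\rho)}^2=\int|\tilde g(\omega)|^2(1+|\omega|^2)^\alpha e^{2\rho|\omega|^\beta}d\omega\le A^2 .$$

Put

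$$\eta=\frac{\rho}{\rho+B},\qquad T_n=\Big(\frac{\ln n}{2\rho+2B}\Big)^{1/\beta}. \tag{2.5}$$

A Fourier cutoff at $T_n$ has risk at most $n^{-\eta}(\ln n)^C$ on $\mathcal S_\rho$. The minimax risk is $n^{-\eta+o(1)}$; see the remark after Lemma 3.

## 3. Asymptotic behavior of wavelets and unconditional bases

Let $\psi$ be any real orthonormal wavelet. For $T_0>0$, let $\mathbf e(T_0)$ be the basis of functions $T^{1/2}\psi(Tx-k)$, where $T=2^jT_0$ and $j,k\in\mathbf Z$. Let $a$ and $b$ be the infimum and the supremum of $|\omega|$ over the spectrum of $\psi$. Define

$$\kappa=b/a,\qquad \eta(\kappa)=\frac{\rho}{\rho+\kappa^\beta B},\qquad\eta(\infty)=0 .$$

The minimax exponent is $\eta(1)=\eta$.

**THEOREM 1.** *Assume* (S), *and write $R_n(\mathbf e(T_0),\mathcal S_\rho)=n^{-E_n(T_0)}$. For every fixed $T_0$,*

$$\liminf_{n\to\infty}E_n(T_0)=\eta(\kappa),\qquad\limsup_{n\to\infty}E_n(T_0)=\eta(\kappa/2).$$

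*With the best dilation for each $n$, we have $\sup_{T_0}E_n(T_0)\to\eta(\kappa/2)$.*

*Always $\kappa\ge2$, with equality only if $|\tilde\psi|$ is the indicator of $\pi\le|\omega|\le2\pi$. In particular, $\eta(\kappa/2)<\eta$ for every integrable wavelet.*

*If $\kappa<\infty$, every estimator $\sum_\lambda\pi_\lambda\hat c_\lambda e_\lambda$ with data-dependent weights $\pi_\lambda\ge0$ also has maximal MISE at least $n^{-E_n(T_0)-o(1)}$, uniformly in $T_0$.*

A wavelet with bounded support has $\kappa=\infty$, so its ideal risk has no polynomial rate.

The next result requires no dilation structure. Let $P_\Lambda$ be the orthogonal projection onto the span of $e_\lambda$, $\lambda\in\Lambda$. We call $\mathbf e$ *$K$-unconditional in $L^p$* if $\|P_\Lambda f\|_p\le K\|f\|_p$ for all finite $\Lambda$ and all $f\in L^2\cap L^p$.

**THEOREM 2.** *Assume* (S) *on $\mathbf R^d$. Fix $K<\infty$ and $1<p<\infty$, $p\neq2$.*

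(a) *Let $d\ge2$ and $\rho>0$. There are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$, every basis that is $K$-unconditional in $L^p$ satisfies*

$$R_n(\mathbf e,\mathcal S_\rho)\ge n^{-\rho/(\rho+B)+\delta}. \tag{3.1}$$

(b) *Let $d=1$ and $0<\rho_1<\rho_2$. There are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$, every such basis satisfies* (3.1) *for some $\rho\in[\rho_1,\rho_2]$.*

The basis may depend on $n$ and $q$, and in part (a) also on $\rho$.

The mechanism is as follows. The signal in a coefficient comes from the lowest frequencies of $e_\lambda$, and the noise comes from the highest. An efficient basis must therefore use nearly disjoint sets of coefficients for frequencies below and above $T_n$. Some $P_\Lambda$ then imitates the Fourier multiplier of a ball, which is unbounded on $L^p$ when $d\ge2$ [Fefferman (1971)].

## 4. Spatial adaptation and supersmooth densities

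Fix $1\le p<2$, $s>1/p$ and $A'\ge1$. Let $g=\sum_{j\ge0}\Delta_jg$ be a smooth Littlewood–Paley decomposition in which the multiplier of $\Delta_0$ equals one on $[-1,1]$. Let $\mathcal B$ be the Besov ball of densities with $\|\Delta_jg\|_p\le A'2^{-js}$ for all $j$. For $0\le\mu\le1$, put

$$s_\mu=s-\mu\Big(\frac1p-\frac12\Big),\qquad \xi(\mu)=\min\Big\{\frac{2s_\mu}{2s_\mu+2\gamma+1},\ \frac{2s_1}{2s_1+2\gamma+\mu}\Big\}. \tag{4.1}$$

The function $\xi$ decreases strictly from $\xi(0)$, the exponent of wavelet thresholding under (O), to $\xi(1)$, the exponent of a linear Fourier cutoff.

**THEOREM 3.** *Let $\mathbf e$ be any orthonormal basis that does not depend on $n$.*

(a) *Suppose that, for one error law satisfying* (S), *one $\rho>0$, and some $0<\mu\le1$ with $\mu<\beta$,*

$$R_n(\mathbf e,\mathcal S_\rho)\le n^{-\eta}\exp\{C(\ln n)^{1-\mu/\beta}\}\quad\text{for all large }n. \tag{4.2}$$

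*Then, for every error law satisfying* (O) *and every ball $\mathcal B$ as above, $R_n(\mathbf e,\mathcal B)\ge cn^{-\xi(\mu)}$ for all large $n$.*

(b) *If* (4.2) *is replaced by $R_n(\mathbf e,\mathcal S_\rho)\le n^{-\eta+o(1)}$, then $n^{\xi(0)}R_n(\mathbf e,\mathcal B)\to\infty$.*

To attain this trade-off, we use local trigonometric bases in the frequency domain [Laeng (1990), Coifman and Meyer (1991)]. Divide each octave $[2^j,2^{j+1}]$, $j\ge0$, into $Q_j$ equal intervals, where $Q_j\le Q_{j+1}\le2Q_j$, and adjoin $[0,1]$. Denote the endpoints by $0=\omega_0<\omega_1<\cdots$. Put $d_i=\omega_{i+1}-\omega_i$ and $\delta_i=\min(d_{i-1},d_i)/2$.

Choose a smooth $\varsigma\ge0$ that vanishes on $(-\infty,-1]$ and satisfies $\varsigma(x)^2+\varsigma(-x)^2=1$. For $i,k\ge0$, let

$$C_{ik}(\omega)=\sqrt{\frac2{d_i}}\;\varsigma\Big(\frac{\omega-\omega_i}{\delta_i}\Big)\varsigma\Big(\frac{\omega_{i+1}-\omega}{\delta_{i+1}}\Big)\cos\frac{\pi(k+\frac12)(\omega-\omega_i)}{d_i},$$

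with the first $\varsigma$ omitted when $i=0$. Define $S_{ik}$ in the same way with a sine. Each of these two families is an orthonormal basis of $L^2(0,\infty)$ [Hernández and Weiss (1996), Chapter 1]. Hence the functions with Fourier transforms

$$\sqrt\pi\,C_{ik}(|\omega|),\qquad \sqrt{-1}\,\sqrt\pi\,\operatorname{sign}(\omega)S_{ik}(|\omega|)$$

form a real orthonormal basis of $L^2(\mathbf R)$.

The functions with a given $i$ form a *band*. Let $\Omega_i$ be the union of their spectra, and put

$$L_i=\sup_{\Omega_i}|\tilde q|^{-1},\qquad t_i=L_in^{-1/2}\ln n .$$

Call the band *active* if $L_i^2\le n$ and $\Omega_i\subset\{|\omega|\le n/\ln^2n\}$. The estimator $\hat g_n$ is defined by three rules.

1. Discard all inactive bands.
2. Keep an active band entirely if $\sum\hat c_\lambda^2I(|\hat c_\lambda|\le2t_i)>4t_i^2|\Omega_i|$, where the sum is over the band.
3. In every other active band, keep only the coefficients with $|\hat c_\lambda|>2t_i$.

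Rule 2 applies the global thresholding idea of Pensky and Vidakovic (1999) to the coefficients that hard thresholding would remove. No smoothness parameter is used.

**THEOREM 4.** *For all large $n$, the maximal MISE of $\hat g_n$ has the following upper bounds.*

| Bands per octave | On $\mathcal S_\rho$, under (S) | On $\mathcal B$, under (O) |
|---|---|---|
| $Q_j=\lceil2^{j\mu}\rceil$, $0<\mu\le1$ | $n^{-\eta}\exp\{C(\ln n)^{1-\mu/\beta}\}$, if $\mu<\beta$ | $Cn^{-\xi(\mu)}\ln^3n$ |
| $Q_j=j+1$ | $n^{-\eta+o(1)}$ | $Cn^{-\xi(0)}\ln^4n$ |
| $Q_j=\lceil\ln n\rceil$ | $n^{-\eta}(\ln n)^C$ | $Cn^{-\xi(0)}\ln^4n$ |

*The ideal risks of these bases satisfy the same bounds.*

The first row shows that the exponent in Theorem 3(a) is sharp. The second gives one fixed basis that attains both $\eta$ and $\xi(0)$ for all the error laws and classes above. By Theorem 1, no fixed wavelet basis does this.

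## 5. Estimation in the case of a normal mixture

Let $\mathsf n_t$ denote the centered normal density with variance $t$, and let $q=\mathsf n_1$. Fix $\tau,M>0$. Let $\mathcal N$ consist of the densities $G*\mathsf n_\tau$, where $G$ is a probability measure on $[-M,M]$. Put

$$r=\frac{\tau}{1+\tau},\qquad\eta^*=\min\Big\{1,\ \frac{2\arcsin r}{\arccos r}\Big\}. \tag{5.1}$$

Then $\eta^*<1$ exactly when $\tau<1$.

**THEOREM 5.** (a) *With the infimum taken, for each $n$, over all orthonormal bases,*

$$\inf_{\mathbf e}R_n(\mathbf e,\mathcal N)=n^{-\eta^*+o(1)},\qquad\inf_{\mathbf e}R_n(\mathbf e,\mathsf n_\tau)=n^{-\eta^*+o(1)}. \tag{5.2}$$

(b) *Let $\hat g=n^{-1}\sum_i\Psi(X_i)$, where $\Psi$ takes values in $L^2$. Suppose that a bounded self-adjoint operator $H$ satisfies $\mathbf E\langle\Psi(\theta+\varepsilon),f\rangle=Hf(\theta)$ almost everywhere, for each $f\in L^2$. Then $\operatorname{MISE}(\hat g)\ge n^{-\eta^*-o(1)}$ at $g=\mathsf n_\tau$, uniformly over such estimators.*

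(c) *The minimax MISE on $\mathcal N$, over all estimators, is $n^{-1+o(1)}$.*

Part (b) includes deconvolution kernel estimators with even kernels. Part (c) uses the classical Hermite estimates of moments [see Wu and Yang (2020)] and is included to establish the gap.

## 6. Examples

**EXAMPLE 1.** Let the errors be standard normal, so that $B=1/2$ and $\beta=2$, and take $\rho=1/6$. The minimax exponent on $\mathcal S_\rho$ is $1/4$. The standard Meyer wavelet has $\kappa=4$, so its exponent oscillates between $1/49$ and $1/13$. The value $1/13$ is the one given by Theorem 4 of Pensky and Vidakovic (1999) with the best tuning constant and a freely chosen dilation. No thresholding of those coefficients improves it.

For the class $\mathcal N$ with $\tau=1/3$, the best orthonormal basis has exponent $\eta^*\approx0.383$, while the minimax exponent is $1$. As $\tau\to0$, we have $\eta^*\sim4\tau/\pi$, so almost a full power of $n$ is lost.

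**EXAMPLE 2.** Let the errors be double-exponential, so that $\gamma=2$. Take $s=2$ and $p=1$; for large $A'$, the ball $\mathcal B$ contains the double-exponential density. Wavelets have exponent $\xi(0)=3/7$, and a linear cutoff has exponent $\xi(1)=3/8$.

Suppose that a fixed basis comes within a factor $\exp(C\sqrt{\ln n})$ of $n^{-1/4}$ in the first problem of Example 1. By Theorem 3, its exponent in the present problem is at most $3/8$. The whole advantage of nonlinear estimation is lost.

## 7. Discussion

Theorems 1–3 rest on one inequality, Lemma 3. It says that a basis pays whenever functions with separated spectra use the same coefficients. Representing a narrow peak by a few coefficients requires exactly this sharing. Theorem 4 shows that a slowly growing number of bands per octave repairs the exponents. Its last row shows that the restriction to fixed bases in Theorem 3(a) is necessary.

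Theorem 5 has a different source. An orthogonal series estimator uses the same functions to measure $g$ and to reconstruct it. Hence $g$ must be close to a function that has an unbiased estimator of moderate variance. The estimator in part (c) measures with polynomials and reconstructs with derivatives of the normal density, and so avoids this requirement.

The lower bounds concern unbiased empirical coefficients and the linear estimators of Theorem 5(b). They do not restrict likelihood methods, and Theorems 1–3 do not restrict estimators that filter the data before expanding it. For general bases we have not treated data-dependent thresholds; for wavelets with $\kappa<\infty$, Theorem 1 covers them.

## APPENDIX

We first establish six lemmas.

**LEMMA 1.** *Inequality* (2.3) *holds.*

PROOF. The error is a sum over coefficients or blocks, and $\min(\sum c_\lambda^2,\sum\sigma_\lambda^2)\ge\sum\min(c_\lambda^2,\sigma_\lambda^2)$. It therefore suffices to treat one coefficient or block, with true value $c$. By Fubini's theorem, an empirical coefficient with finite second moment is unbiased.

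A weight $\pi$ gives risk at least $(1-\pi)^2c^2+\pi^2\sigma^2\ge\min(c^2,\sigma^2)/2$.

Consider a block with threshold $t$. If $t\ge2|c|$, the error is always at least $|c|$. If $t<2|c|$, then $|\hat c-c|\le3|c|$ whenever the block is discarded, so the error is always at least $|\hat c-c|/3$.

For soft thresholding at $t$, let $D^2$ be the risk. We may assume that $c>0$ and $D\le c/4$. Write $\hat c=\hat c^{\rm soft}+Z$. Then $|Z|\le t$, and $Z=t$ on the event $\hat c^{\rm soft}>0$, which has probability at least $15/16$. Unbiasedness gives $D\ge\mathbf EZ\ge7t/8$. Hence $\sigma\le D+t\le3D$. □

Fix a density $g_0$ with spectrum in the unit ball such that

$$c(1+|x|^2)^{-d}\le g_0(x)\le1,\qquad\|g_0\|_{(\rho)}\le A/2 .$$

One is obtained by normalizing $(\sin x/x)^2+(\cos x/(x-\pi/2))^2$, taking a $d$-fold product, and dilating by a large factor. Then also $q*g_0\ge c(1+|x|^2)^{-d}$.

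A *test function* is a real Schwartz function with integral zero. Put $\chi^2(f)=\int(q*f)^2/(q*g_0)$. If the spectrum of $f$ lies in $|\omega|\ge2$, Plancherel's theorem gives

$$\chi^2(f)\le C\sum_{|m|\le d}\|\partial^m(\tilde q\tilde f)\|^2. \tag{A.1}$$

**LEMMA 2.** *Let $\underline\sigma_\lambda^2=\sup_f\langle f,e_\lambda\rangle^2/(2n\chi^2(f))$, the supremum being over nonzero test functions. If $h$ is a test function with $|h|\le g_0/2$, then $\sigma_\lambda(g_0\pm h)\ge\underline\sigma_\lambda$ and*

$$R_n(\mathbf e,g_0+h)+R_n(\mathbf e,g_0-h)\ge\sum_\lambda\min\{\langle h,e_\lambda\rangle^2,\underline\sigma_\lambda^2\}.$$

PROOF. Let $g=g_0\pm h$, and let $u$ solve (2.1) with finite variance under $g$. Each test function $f$ is bounded in absolute value by a multiple of $g$, so Fubini's theorem gives

$$\langle f,e_\lambda\rangle=\int u\,(q*f)=\int(u-c_\lambda)(q*f).$$

The Cauchy–Schwarz inequality and $q*g\ge(q*g_0)/2$ yield $\langle f,e_\lambda\rangle^2\le2\chi^2(f)\operatorname{Var}_gu(X)$. This proves the first assertion. The second follows because $\max_\pm|\langle g_0\pm h,e_\lambda\rangle|\ge|\langle h,e_\lambda\rangle|$. □

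Define the *overlap* of two functions in the basis by

$$\mathcal O(h,f)=\sum_\lambda\min\{|\langle h,e_\lambda\rangle|^2,|\langle f,e_\lambda\rangle|^2\}.$$

**LEMMA 3.** *Assume* (S). *Let $h,f$ be test functions bounded in absolute value by $W(1+|x|^2)^{-d}$. Suppose that their spectra lie in $|\omega|\le t$ and $|\omega|\ge t'$, respectively, where $t'\ge\max(t,2)$. Then, with constants independent of the basis,*

$$R_n(\mathbf e,\mathcal S_\rho)\ge cW^{-2}(t')^{-C}\min\{e^{-2\rho t^\beta},\,n^{-1}e^{2B(t')^\beta}\}\,\mathcal O(h,f).$$

PROOF. Put $z=cW^{-1}(1+t)^{-\alpha}e^{-\rho t^\beta}$. For small $c$, we have $|zh|\le g_0/2$ and $\|zh\|_{(\rho)}\le A/2$. Thus $g_0\pm zh\in\mathcal S_\rho$. By (A.1) and (S),

$$\chi^2(f)\le C(t')^Ce^{-2B(t')^\beta}\int(1+|x|^2)^df^2\le CW^2(t')^Ce^{-2B(t')^\beta}.$$

Apply Lemma 2 to $zh$. □

*Remark.* Take $h(x)=w(x)\cos((1+\epsilon)T_nx_1)$, where $w$ is a fixed nonzero real Schwartz function with bounded spectrum. The same estimates give $n\chi^2(zh)\to0$ and $\|zh\|^2=n^{-\eta(1+\epsilon)^\beta+o(1)}$. Le Cam's two-point bound, followed by $\epsilon\downarrow0$, shows that $\eta$ is the minimax exponent.

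**LEMMA 4.** *For the bases in Theorem 4, uniformly over densities bounded by a fixed constant,*

$$\operatorname{MISE}(\hat g_n)\le9\sum_{i\ \rm active}\min\Big\{t_i^2|\Omega_i|,\sum_{\lambda\in i}\min(c_\lambda^2,t_i^2)\Big\}+\sum_{i\ \rm inactive}\sum_{\lambda\in i}c_\lambda^2+O(n^{-1}).$$

*For large $n$, the ideal risk has the same bound.*

PROOF. Fix an active band, drop the index $i$, and put $Z_\lambda=\hat c_\lambda-c_\lambda$. From $\|u_\lambda\|\le L$ and (2.4),

$$\mathbf EZ_\lambda^2\le\|g\|_\infty L^2/n,\qquad\sum_\lambda u_\lambda(x)^2\le L^2|\Omega|,\qquad\sum_\lambda\mathbf EZ_\lambda^2\le L^2|\Omega|/n .$$

These inequalities give the assertion about the ideal risk.

Put $\varrho=t|\Omega|^{1/2}$. The bounded differences inequality gives $P(|Z|>\varrho)\le\exp\{-(\ln n-1)^2/2\}$, where $|Z|$ is the Euclidean norm.

Next let $y=(n\ln n)^{1/2}/L$. Since $|\Omega|\le2n/\ln^2n$, we have $y|u_\lambda-c_\lambda|/n\le1$ for large $n$. Therefore $\mathbf E\cosh(yZ_\lambda)\le\exp(y^2\mathbf EZ_\lambda^2)$. Using $e^x-1\le xe^x$, we obtain

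$$P\Big(\sup_\lambda|Z_\lambda|>t\Big)\le\sum_\lambda\frac{\mathbf E\cosh(yZ_\lambda)-1}{\cosh(yt)-1}\le\frac{|\Omega|\,n^{\|g\|_\infty}\ln n}{\cosh(\ln^{3/2}n)-1}.$$

Both exceptional probabilities are $O(n^{-10})$. There are $O(n)$ active bands, and the squared error in each is always $O(n^2)$. The exceptional events thus contribute $O(n^{-1})$.

Outside these events, let $\hat c^{\rm hard}$ be the vector produced by rule 3. Then $|\hat c_\lambda^{\rm hard}-c_\lambda|\le3\min(|c_\lambda|,t)$. If rule 2 applies, the error is at most $\varrho$, and $|\hat c^{\rm hard}-c|>2\varrho-\varrho=\varrho$. Otherwise the error is $|\hat c^{\rm hard}-c|\le3\varrho$. In both cases it is at most $\min(3\varrho,|\hat c^{\rm hard}-c|)$. □

**LEMMA 5.** *Let $v>1$ and $0<t<1$. Put $b=(2v-1)^{1/2}$, $\phi_0=\arctan(t/b)$ and $\phi_1=\arctan(1/b)$. Then*

$$J_n(t,v):=\inf_{u\in L^2(\mathsf n_v)}\Big\{\|\mathsf n_t-\mathsf n_1*u\|^2+\frac1n\int u^2\mathsf n_v\Big\}=n^{-\phi_0/\phi_1+o(1)}.$$

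PROOF. Note that $0<\phi_0<\phi_1<\pi/4$. On the strip $0<\operatorname{Re}\zeta<\pi/2$, define the analytic $L^2$-valued function

$$F_\zeta(x)=(2\pi b\sin\zeta)^{-1/2}\exp\{-x^2\cot\zeta/(2b)\}.$$

For real $\zeta$, it equals $(\cos\zeta)^{-1/2}\mathsf n_{b\tan\zeta}$. In particular, $\mathsf n_t=(\cos\phi_0)^{1/2}F_{\phi_0}$. A Gaussian integral gives

$$\int F_\zeta F_{\zeta'}=\{2\pi b\sin(\zeta+\zeta')\}^{-1/2}. \tag{A.2}$$

Taking $\zeta'=\bar\zeta$ shows that $\|F_\zeta\|$ depends only on $\operatorname{Re}\zeta$.

For $0<\operatorname{Re}\zeta\pm\phi_1<\pi/2$, define

$$F^\pm_\zeta(x)=\{2\pi\sqrt{2v}\sin(\zeta\pm\phi_1)\}^{-1/2}\exp\Big\{-\frac{x^2}{4v}\big(b\cot(\zeta\pm\phi_1)\pm1\big)\Big\}.$$

The function $F_\zeta^\pm(x)\,\mathsf n_v(x)^{\mp1/2}$ is a constant multiple of $F_{\zeta\pm\phi_1}(bx/\sqrt{2v})$. Hence $F^+_\zeta$ is analytic in $L^2(1/\mathsf n_v)$, $F^-_\zeta$ is analytic in $L^2(\mathsf n_v)$, and their norms are bounded on closed substrips.

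Since $b\sin\zeta\pm\cos\zeta=\sqrt{2v}\sin(\zeta\pm\phi_1)$, we have $F_\zeta^\pm=(\cos\zeta)^{-1/2}\mathsf n_{b\tan\zeta\pm1}$ at real points where $F_\zeta$ is also defined. Fubini's theorem for real $\zeta$, followed by analytic continuation, gives

$$\mathsf n_1*F^-_\zeta=F_\zeta,\qquad\phi_1<\operatorname{Re}\zeta<\pi/2, \tag{A.3}$$

and, whenever $u\in L^2(\mathsf n_v)$ and $\mathsf n_1*u\in L^2$,

$$\int(\mathsf n_1*u)F_\zeta=\int uF_\zeta^+,\qquad0<\operatorname{Re}\zeta<\pi/2-\phi_1. \tag{A.4}$$

For (A.3), we use that $u\mapsto(\mathsf n_1*u)(x)$ is a bounded functional on $L^2(\mathsf n_v)$. Now fix $0<\epsilon<\phi_0$ and put $Y=(\ln n)/(2\phi_1)$.

*Upper bound.* We use Cauchy's formula with an exponential weight, in the manner of Carleman:

$$F_{\phi_0}=\frac1{2\pi i}\Big(\int_{\operatorname{Re}\zeta=\phi_1+\epsilon}-\int_{\operatorname{Re}\zeta=\epsilon}\Big)F_\zeta\,\frac{e^{Y(\zeta-\phi_0)+(\zeta-\phi_0)^2}}{\zeta-\phi_0}\,d\zeta .$$

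By (A.3), the first term is $\mathsf n_1*u$, where $u$ is the same integral with $F^-_\zeta$ in place of $F_\zeta$. This $u$ is real by symmetry, and its norm in $L^2(\mathsf n_v)$ is at most $Ce^{Y(\phi_1+\epsilon-\phi_0)}$. The second term has $L^2$ norm at most $Ce^{Y(\epsilon-\phi_0)}$. Consequently $J_n\le Cn^{-(\phi_0-\epsilon)/\phi_1}$.

*Lower bound.* Take any $u$ for which the expression defining $J_n$ is finite, and denote its value by $D^2$. With $\zeta=\epsilon+ix$, put

$$I=\int_{-\infty}^\infty\Big(\int\mathsf n_tF_\zeta\Big)e^{Y\zeta+\zeta^2}dx .$$

Split $\mathsf n_t=(\mathsf n_t-\mathsf n_1*u)+\mathsf n_1*u$. In the second part, use (A.4) and move the contour to $\operatorname{Re}\zeta=-\phi_1+\epsilon$. This gives

$$|I|\le CDe^{Y\epsilon}+C\sqrt n\,De^{Y(\epsilon-\phi_1)}\le CDe^{Y\epsilon}. \tag{A.5}$$

The beta integral for the Fourier transform of $(\cosh x)^{-1/2}$ yields

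$$(\sin\zeta)^{-1/2}=\int e^{-\zeta y}\varpi(y)\,dy,\qquad\varpi(y)=(2\pi)^{-3/2}e^{\pi y/2}\big|\Gamma(\tfrac14+\tfrac{iy}2)\big|^2,$$

for $0<\operatorname{Re}\zeta<\pi$. By Stirling's formula, $\varpi(y)\asymp y^{-1/2}$ as $y\to\infty$. Insert this representation in (A.2) and integrate over $x$. We obtain

$$I=c\int e^{-\phi_0y}\varpi(y)e^{-(Y-y)^2/4}dy\ge cY^{-1/2}e^{-\phi_0Y}.$$

With (A.5), this gives $J_n\ge c(\ln n)^{-1}n^{-(\phi_0+\epsilon)/\phi_1}$. Let $\epsilon\downarrow0$ in both bounds. □

**LEMMA 6.** *Let $h_j$ be the orthonormal Hermite functions, scaled so that $h_0$ is proportional to $\mathsf n_\tau$. Then $|\langle g,h_j\rangle|\le C^{j+1}/\sqrt{j!}$ for $g\in\mathcal N$. For fixed $0<t<\tau$, we have $h_j=\mathsf n_t*k_j$ with $|k_j|\le C^{j+1}\mathsf n_{2(\tau-t)}$.*

PROOF. By the generating function of the Hermite polynomials $H_j$, the coefficient $\langle\mathsf n_\tau(\cdot-y),h_j\rangle$ is a constant times $e^{-y^2/(4\tau)}(y/\sqrt{2\tau})^j/\sqrt{j!}$. This proves the first assertion.

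Put $D=\tau-t$. Up to a factor of constant modulus,

$$\tilde k_j(\omega)=(2^jj!)^{-1/2}H_j(\sqrt\tau\,\omega)e^{-D\omega^2/2}.$$

Cauchy's estimate for the generating function on a circle of radius $\sqrt j$ gives $|H_j(z)|\le\sqrt{j!}\,e^{2|z|\sqrt j+j}$. Hence the polynomial factor is at most $C^{j+1}e^{D|\omega|^2/4}$ in modulus, for complex $\omega$. Moving the inversion integral to $\operatorname{Im}\omega=x/D$ gives $|k_j(x)|\le C^{j+1}e^{-x^2/(4D)}$. □

Below, $f_T(x)=T^{d/2}f(Tx)$ in the proofs of Theorems 1 and 2.

**PROOF OF THEOREM 1.** Every orthonormal wavelet satisfies $\sum_j|\tilde\psi(2^j\omega)|^2=1$ almost everywhere [Hernández and Weiss (1996), Chapter 7]. Thus $b\ge2a$. If $b=2a$, then $|\tilde\psi|$ is the indicator of $a\le|\omega|\le2a$, and $\|\psi\|=1$ gives $a=\pi$. Such a transform is discontinuous, so $\psi$ is not integrable.

Take $a<a'<b'<b$. There are test functions $h,f$ with spectra in $|\omega|\le a'$ and $|\omega|\ge b'$, respectively, neither of which is orthogonal to $\psi$. For $T=2^jT_0$, the single basis function $\psi_T$ gives $\mathcal O(h_T,f_T)\ge c$. When $T^\beta\asymp\ln n$, Lemma 3 yields

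$$R_n\ge(\ln n)^{-C}\min\{e^{-2\rho(a'T)^\beta},\ n^{-1}e^{2B(b'T)^\beta}\}. \tag{A.6}$$

Suppose that $\kappa=\infty$. Choose $T$ with $\ln n\le2B(b'T)^\beta\le2^\beta\ln n$. Since $a'/b'$ can be arbitrarily small, $R_n\ge n^{-o(1)}$ uniformly in $T_0$. Also $R_n\le C$, which settles this case.

Now let $\kappa<\infty$. Keep all levels up to $T$ and discard the others. By (2.4), for $T^\beta\asymp\ln n$,

$$R_n\le(\ln n)^C\{n^{-1}e^{2B(bT)^\beta}+e^{-2\rho(2aT)^\beta}\}. \tag{A.7}$$

Define $T_*$ by $2(\rho a^\beta+Bb^\beta)T_*^\beta=\ln n$, and choose the level $T=yT_*$ with $1/2<y\le1$. Use (A.6) at $T$ and at $2T$, and let $a'\downarrow a$, $b'\uparrow b$. Together with (A.7), this gives, uniformly in $T_0$,

$$E_n(T_0)=\min\{1-(1-\eta(\kappa))y^\beta,\ \eta(\kappa)(2y)^\beta\}+o(1).$$

On $[1/2,1]$, this function of $y$ has minimum $\eta(\kappa)$, attained at the endpoints. Its maximum is $\eta(\kappa/2)$, attained where the two terms agree. For fixed $T_0$, every point of $[1/2,1]$ is a limit point of $y$ as $n\to\infty$. Choosing $T_0$ freely allows any $y\in(1/2,1]$. This proves the assertions about the ideal risk.

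For random weights, consider the coefficient of $\psi_T$, where $T$ is either of the two levels just used. Take $g=g_0+zh_T$ as in Lemma 3. Since $\langle g_0,\psi_T\rangle=0$ for large $n$, we can decrease $z$ so that $c_\lambda^2\le\underline\sigma_\lambda^2$, while $c_\lambda^2$ still satisfies the lower bound in (A.6).

If $b'$ is close to $b$, then (2.4) and Lemma 2 give $\|u_\lambda\|_\infty^2/\operatorname{Var}_gu_\lambda(X)\le n^{1/2}$ for large $n$. By the Berry–Esseen theorem, $\hat c_\lambda$ has the wrong sign with probability at least $1/10$. On that event, every nonnegative weight gives squared error at least $c_\lambda^2$. Thus (A.6) also holds for the maximal MISE. □

**PROOF OF THEOREM 2.** Since $P_\Lambda$ is self-adjoint, we may assume that $p>2$.

Suppose that test functions $h,f$ satisfy

$$\|h\|_p>K\|h+f\|_p. \tag{A.8}$$

We claim that $\mathcal O(h_T,f_T)\ge c>0$ for every $T$ and every $K$-unconditional basis. Let $p'$ be the conjugate exponent, and choose a Schwartz function $k$ with $\|k\|_{p'}=1$ and $\langle h,k\rangle>K\|h+f\|_p$. For every $\Lambda$, passage to the limit from finite sets gives

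$$\langle P_\Lambda(h_T+f_T),k_T\rangle\le K\|h_T+f_T\|_p\|k_T\|_{p'}=K\|h+f\|_p .$$

For $\Lambda=\{\lambda:|\langle h_T,e_\lambda\rangle|>|\langle f_T,e_\lambda\rangle|\}$, we have $\|P_\Lambda(h_T+f_T)-h_T\|^2=\mathcal O(h_T,f_T)$. Therefore

$$\mathcal O(h_T,f_T)^{1/2}\,\|k\|\ge\langle h,k\rangle-K\|h+f\|_p>0,$$

which proves the claim.

(a) Fefferman's (1971) theorem states that the Fourier multiplier $S$ with symbol $I(|\omega|\le1)$ is unbounded on $L^p(\mathbf R^d)$ for $d\ge2$ and $p\ne2$. Hence some real $F$ with $\tilde F\in C_c^\infty$ satisfies $\|SF\|_p>K\|F\|_p$.

Multiply $\tilde F$ by smooth radial cutoffs that vanish on shrinking neighborhoods of the origin and the unit sphere. By the Hausdorff–Young inequality, the resulting changes in $F$ and $SF$ tend to zero in $L^p$. We may thus assume that $h=SF$ and $f=F-SF$ are test functions with spectra in $|\omega|\le1-\epsilon$ and $|\omega|\ge1+\epsilon$. They satisfy (A.8). Lemma 3, applied after dilation by $T_n$, gives

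$$R_n\ge(\ln n)^{-C}\min\{n^{-\eta(1-\epsilon)^\beta},\ n^{-1+(1-\eta)(1+\epsilon)^\beta}\}, \tag{A.9}$$

and (3.1) follows.

(b) Put $x(\rho)=(2\rho+2B)^{-1/\beta}$ and $\Delta=(x(\rho_1)-x(\rho_2))/(m+1)$. Let $w$ be real, with $\tilde w\in C_c^\infty(-1/2,1/2)$ and $w(0)>0$. Define

$$F^{(i)}(x)=w(\Delta x)\cos\{(x(\rho_2)+i\Delta)x\},\qquad i=1,\dots,m.$$

Their sum is at least $cm$ on a fixed neighborhood of zero, so its $L^p$ norm is at least $cm$. By Khintchine's inequality, some choice of signs gives $\|\sum\pm F^{(i)}\|_p\le Cm^{1/2+1/p}$.

Write this signed sum as $h+f$, where $h$ collects the terms with a plus sign. Since $\sum F^{(i)}=2h-(h+f)$, inequality (A.8) holds for a sufficiently large fixed $m$. Take $T=(\ln n)^{1/\beta}$. We have

$$c\le\mathcal O(h_T,f_T)\le m^2\sum_{i<j}\mathcal O(F^{(i)}_T,F^{(j)}_T),$$

so some pair $i<j$ has overlap bounded below by a positive constant.

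Choose $\rho$ with $x(\rho)=x(\rho_2)+(i+1/2)\Delta$. The corresponding $T_n$ separates the spectra of this pair with a fixed relative margin $\epsilon$. Lemma 3 again gives (A.9). Only finitely many values of $\rho$ occur, so the constants are uniform. □

**PROOF OF THEOREM 3.** Let $w$ be real, with $\|w\|=1$ and $\tilde w\in C_c^\infty(-1/2,1/2)$. Let $T$ be a large power of two. The functions $f_l(x)=w(x)e^{ilx}$, $T\le l<2T$, are orthonormal. Put $v_\lambda(l)=\int f_le_\lambda$, so that $\sum_\lambda|v_\lambda(l)|^2=1$.

In case (a), let $Q=c_1T^\mu$, where $c_1$ is a small constant. In case (b), let $Q\ge1$ be an arbitrary constant. Put $\Delta=T/(3Q)$; we may assume that $\Delta\ge2$.

*Step 1: the basis is localized in frequency.* Let $l'-l>\Delta$. Put $t=l+1/2$, $t'=l'-1/2$ and

$$n'=\lfloor\exp\{2\rho t^\beta+2B(t')^\beta\}\rfloor .$$

Then $\ln n'\asymp T^\beta$. The overlap $\mathcal O(f_l,f_{l'})$ is at most twice the sum of the four overlaps of real and imaginary parts. Apply Lemma 3 to these with sample size $n'$. Since $\rho(1-\eta)=B\eta$, we get

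$$\mathcal O(f_l,f_{l'})\le CT^C\,\big[(n')^\eta R_{n'}(\mathbf e,\mathcal S_\rho)\big]\exp\{-2B\eta((t')^\beta-t^\beta)\}.$$

The last factor is at most $\exp(-cT^\beta/Q)$. The bracket is at most $\exp(CT^{\beta-\mu})$ in case (a), and at most $\exp(o(T^\beta))$ in case (b). Thus the overlap is at most $T^{-3}$ when $c_1$ is small and $T$ is large.

Let $l_\lambda$ maximize $|v_\lambda(l)|$, and let $v^0_\lambda$ be the restriction of $v_\lambda$ to $|l-l_\lambda|\le\Delta$. Then $v_\lambda^0$ has at most $T/Q$ nonzero entries, and

$$\sum_\lambda|v_\lambda-v_\lambda^0|^2\le\sum_{|l-l'|>\Delta}\mathcal O(f_l,f_{l'})\le T^{-1}. \tag{A.10}$$

*Step 2: the noise level under* (O). For $f=\operatorname{Re}\sum_l\overline{v_\lambda(l)}f_l$, we have $\langle f,e_\lambda\rangle=|v_\lambda|^2$. The spectra of the summands are disjoint, so (A.1) gives $\chi^2(f)\le CT^{-2\gamma}|v_\lambda|^2$. Hence

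$$\underline\sigma_\lambda^2\ge\nu_\lambda^2:=c_2n^{-1}T^{2\gamma}|v_\lambda|^2. \tag{A.11}$$

*Step 3: densities with random peaks.* Fix a nonzero $m\in C_c^\infty(1,2)$ with $0\le m\le1$. For $x_k=2\pi k/T$, $0\le k<T$, put

$$D_k(x)=T^{-1/2}\sum_lm(l/T)e^{il(x-x_k)}.$$

Poisson summation gives $|D_k(x)|\le CT^{1/2}(1+T\operatorname{dist}(x-x_k,2\pi\mathbf Z))^{-2}$.

Let $N\le T/Q$ be a power of two, and divide the indices $k$ into $N$ equal blocks. Independently, choose $k_i$ uniformly from block $i$ and $\zeta_i$ uniformly from the unit circle. Set

$$h=z\,w\operatorname{Re}\sum_{i=1}^N\zeta_iD_{k_i},\qquad z^2=c_3\min\{N^{-2/p}T^{-2s_1},\ QT^{2\gamma}/n\}.$$

Then $|h|\le CzT^{1/2}|w|$ and $\|h\|_1\le CzNT^{-1/2}$. It follows that $\|h\|_p\le CzN^{1/p}T^{1/2-1/p}$. The spectrum of $h$ lies in $T/2\le|\omega|\le2T$. Since $s>1/p$, a small $c_3$ ensures that $|h|\le g_0/2$ and $g_0\pm h\in\mathcal B$.

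*Step 4: the coefficients of the peaks lie below the noise.* Write $\langle h,e_\lambda\rangle=Z_\lambda+Z_\lambda'$, according to the decomposition $v_\lambda=v_\lambda^0+(v_\lambda-v_\lambda^0)$. The discrete Parseval identity gives

$$\mathbf EZ_\lambda^2=\frac{z^2N}{2T}\sum_lm(l/T)^2|v^0_\lambda(l)|^2\le\frac{z^2|v_\lambda|^2}{2Q}.$$

The analogous identity holds for $Z_\lambda'$. By (A.10),

$$\sum_\lambda\mathbf EZ_\lambda^2\ge cz^2N,\qquad\sum_\lambda\mathbf E(Z_\lambda')^2\le z^2NT^{-2}.$$

The variable $Z_\lambda$ is a sum of independent symmetric terms. Each is at most $z|v_\lambda|Q^{-1/2}$ in absolute value, because $v_\lambda^0$ has at most $T/Q$ nonzero entries. Thus, for small $c_3$,

$$\mathbf EZ_\lambda^4\le\mathbf EZ_\lambda^2\,\big(3\mathbf EZ_\lambda^2+z^2|v_\lambda|^2/Q\big)\le\tfrac12\nu_\lambda^2\,\mathbf EZ_\lambda^2 .$$

Since $\min(x,y)\ge x-x^2/y$, we get $\mathbf E\min(Z_\lambda^2,\nu_\lambda^2)\ge\mathbf EZ_\lambda^2/2$. Also,

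$$\min\{(Z_\lambda+Z_\lambda')^2,\nu_\lambda^2\}\ge\tfrac12\min(Z_\lambda^2,\nu_\lambda^2)-(Z_\lambda')^2 .$$

Lemma 2 and (A.11) now give, for all large $T$,

$$R_n(\mathbf e,\mathcal B)\ge c\min\{N^{1-2/p}T^{-2s_1},\ NQT^{2\gamma}/n\},$$

where $c$ does not depend on $Q$.

The choices $N\asymp T/Q$ and $N=1$ give, respectively, the lower bounds

$$c\min\{Q^{2/p-1}T^{-2s},\ T^{2\gamma+1}/n\},\qquad c\min\{T^{-2s_1},\ QT^{2\gamma}/n\}.$$

Balance the two terms in each bound. In case (a), this gives the two exponents in (4.1). In case (b), it gives $cQ^{c'}n^{-\xi(0)}$ with $c'>0$, and $Q$ is arbitrary. □

**PROOF OF THEOREM 4.** The densities in each class are uniformly bounded, so Lemma 4 applies.

*The class $\mathcal S_\rho$.* Put $j_n=\lfloor\log_2T_n\rfloor+1$. In all three cases, $Q_{j_n}\to\infty$. The bands that meet $[-T_n,T_n]$ lie in $|\omega|\le T_n(1+C/Q_{j_n})$. They are active for large $n$, and

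$$\sum t_i^2|\Omega_i|\le(\ln n)^Cn^{-\eta}\exp(C\ln n/Q_{j_n}),$$

where the sum is over these bands. By Bessel's inequality, the remaining bands contribute at most $C\int_{|\omega|>T_n}|\tilde g|^2\le Cn^{-\eta}$. This proves the bounds on $\mathcal S_\rho$.

*The class $\mathcal B$.* Consider octave $j$, and put $T=2^j$. Adjacent intervals in $[1,\infty)$ have comparable lengths. Two integrations by parts therefore show that the basis functions with indices $i\ge1$ and $k$ are bounded by

$$Cd_i^{1/2}\sum_\pm\big(1+|d_ix\pm\pi(k+\tfrac12)|\big)^{-2}.$$

Summing over the octave gives $\sum_\lambda|e_\lambda(x)|\le C(TQ_j)^{1/2}$. Its coefficient map thus has norm at most $C(TQ_j)^{1/2}$ from $L^1$ to $\ell^1$, and at most one from $L^2$ to $\ell^2$.

Only a bounded number of Littlewood–Paley pieces of $g$ contribute to the octave. Interpolation and Bernstein's inequality give, respectively,

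$$\sum_\lambda|c_\lambda|^p\le CQ_j^{1-p/2}T^{-s_1p},\qquad\sum_\lambda c_\lambda^2\le CT^{-2s_1}.$$

Since $\min(c^2,t^2)\le|c|^pt^{2-p}$, the active bands of the octave contribute at most

$$C\ln^2n\;\min\Big\{\frac{T^{2\gamma+1}}n,\ \Big(\frac{Q_jT^{2\gamma}}n\Big)^{1-p/2}T^{-s_1p},\ T^{-2s_1}\Big\}. \tag{A.12}$$

Suppose that $Q_j\le2T^\mu$. Put $T'=n^{1/(2s_\mu+2\gamma+1)}$ and $T''=n^{1/(2s_1+2\gamma+\mu)}$, so that $T'\le T''$. Use the first term in (A.12) for $T\le T'$ and the third for $T\ge T''$. Between these values, the middle term is bounded by a power of $T$ whose values at the endpoints have the two orders in (4.1). Each of the $O(\ln n)$ octaves therefore contributes at most $Cn^{-\xi(\mu)}\ln^2n$.

Because $s_1>1/2$, inactive bands occur only for $T\ge cT''$. They contribute at most $C(T'')^{-2s_1}$. The lowest band contributes $O(n^{-1}\ln^2n)$. This proves the first row. For the other rows, use $\mu=0$ and note that $Q_j\le C\ln n$ in every active octave. □

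**PROOF OF THEOREM 5.** *Lower bounds in* (a) *and* (b). Let $g=\mathsf n_\tau$, and let $R$ be any number larger than the risk under consideration. We first find a function $u$ such that

$$\|g-\mathsf n_1*u\|^2\le R,\qquad\operatorname{Var}_gu(X)\le\|g\|^2nR. \tag{A.13}$$

In case (a), take a sufficiently large finite subset $\Lambda$ of $\{\lambda:\sigma_\lambda^2<c_\lambda^2\}$. Choose solutions $u_\lambda$ with nearly minimal variances, and put $u=\sum_\Lambda c_\lambda u_\lambda$. Then $\mathsf n_1*u=P_\Lambda g$, and (A.13) follows from the Cauchy–Schwarz inequality.

In case (b), put $u(x)=\langle\Psi(x),g\rangle$. Self-adjointness gives $\mathbf E\hat g=Hg=\mathsf n_1*u$. Now (A.13) follows from the decomposition of the MISE into bias and variance.

Since $\mathbf E_gu(X)=\langle g,\mathsf n_1*u\rangle$, (A.13) implies, when $\tau<1$, that

$$J_n(\tau,1+\tau)\le C(R+n^{-1}).$$

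For these parameters, $b^2=1+2\tau$ in Lemma 5. Hence

$$\sin\phi_0=\frac{\tau}{\sqrt{b^2+\tau^2}}=r,\qquad\cos2\phi_1=\frac{b^2-1}{b^2+1}=r.$$

Thus $\phi_0/\phi_1=\eta^*<1$, and $R\ge n^{-\eta^*-o(1)}$.

When $\tau\ge1$, take $h=\mathsf n_{\tau/2}-\mathsf n_\tau$. Then $\int h=0$, $|h|\le Cg$ and $\langle h,g\rangle>0$. As in Lemma 2, $|\langle h,\mathsf n_1*u\rangle|\le C\{\operatorname{Var}_gu(X)\}^{1/2}$. By (A.13), $\langle h,g\rangle\le C\sqrt{nR}$. Hence $R\ge c/n$.

*Upper bound in* (a). Let $m=\lceil2\ln n/\ln\ln n\rceil$. Then $C^m=n^{o(1)}$ for each fixed $C$, and $m!=n^{2+o(1)}$. By Lemma 6, every $g\in\mathcal N$ lies within $n^{-1+o(1)}$ of the span of $h_0,\dots,h_m$.

If $\tau>1$, apply Lemma 6 with $t=1$. The functions $k_j$ solve (2.1) for the Hermite basis and are bounded by $C^{j+1}$. Keeping the first $m+1$ coefficients gives risk at most $n^{-1+o(1)}$.

If $\tau\le1$, fix $0<t<\tau$ and put $v=1+\tau+3(\tau-t)$. Choose $u$ attaining $J_n(t,v)$ within a factor of two. Define $u_j=k_j*u$ and $f_j=\mathsf n_1*u_j$. By Lemma 6 and Young's inequality,

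$$\|f_j-h_j\|^2\le C^{j+1}J_n(t,v).$$

For $g\in\mathcal N$, the density $\mathsf n_{2(\tau-t)}*\mathsf n_1*g$ is a normal mixture with bounded means and component variance smaller than $v$. It is therefore at most $C\mathsf n_v$. The Cauchy–Schwarz inequality gives

$$n^{-1}\mathbf E_gu_j(X)^2\le C^{j+1}n^{-1}\int u^2\mathsf n_v\le C^{j+1}J_n(t,v).$$

Since $J_n(t,v)$ decays polynomially, the Gram matrix of $f_0,\dots,f_m$ differs from the identity by $o(1)$ in operator norm. Orthonormalize these functions by its inverse square root, apply the same matrix to the $u_j$, and complete the system to a basis.

The estimator that keeps these $m+1$ coefficients has variance at most $C^mJ_n(t,v)$. Its squared bias is at most $C^mJ_n(t,v)+n^{-2+o(1)}$. By Lemma 5, its maximal risk is at most $n^{-\phi_0/\phi_1+o(1)}$. Finally, $\phi_0/\phi_1\to\eta^*$ as $t\uparrow\tau$. This proves (5.2).

*Part* (c). Put $v=1+\tau$ and $\mu_j=\int y^j\,dG(y)$. Then

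$$g=\sum_{j\ge0}\frac{(-1)^j\mu_j}{j!}\,\mathsf n_\tau^{(j)},\qquad\|\mathsf n_\tau^{(j)}\|\le C^{j+1}\sqrt{j!}.$$

Let $U_j(x)=\mathbf E(x+i\sqrt vZ)^j$, where $Z$ is standard normal. These real polynomials satisfy $\mathbf E_gU_j(X)=\mu_j$. By Jensen's inequality and the normal moment bounds, $\mathbf E_gU_j(X)^2\le C^{j+1}j!$.

Truncate the series at $m$, and replace $\mu_j$ by the sample mean of $U_j$. The square root of the MISE is at most

$$n^{-1/2}\sum_{j\le m}C^{j+1}+\sum_{j>m}\frac{C^{j+1}}{\sqrt{j!}}=n^{-1/2+o(1)}.$$

The lower bound $c/n$ follows from Le Cam's two-point bound for $\mathsf n_\tau$ and $\mathsf n_\tau(\cdot-n^{-1/2})$. □
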